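# Finding good policies without prior knowledge when states are hidden: the refutation time replaces the diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an $\varepsilon$-optimal policy from a single trajectory of an average-reward partially observable Markov Decision Process (POMDP), with no bound on its diameter, bias span or mixing time. When states are observed, the cost of this task is governed by the diameter $D$. With hidden states it is governed by a different quantity, the *refutation time* $R$: the number of steps needed to rule out that some state is never entered. In MDPs $R$ is of order $D$, but in POMDPs it can be arbitrarily larger. We prove that every $(\varepsilon,\delta)$-PAC algorithm needs $\Omega(R)$ steps on every instance. We then give one algorithm, with no structural parameter as input, that stops within $(AOR/\varepsilon)^{\mathcal O(S)}\log(2/\delta)$ steps on every communicating POMDP with $S$ states, $A$ actions and $O$ observations. The exponential dependence on $S$ is unavoidable. For classes of observable POMDPs, the same algorithm has a fully polynomial sample complexity, with the optimal rate $1/\varepsilon^2$ up to logarithms. No reset, ergodicity or positivity assumption is used.

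## 1 Introduction

An agent that learns on a system which never restarts must decide by itself when it has seen enough. The average-reward criterion makes this delicate, because a state that is rarely entered can determine the long-run reward if it is left even more rarely. Most guarantees therefore assume a known bound on some time scale of the system. Tuynman, Degenne and Kaufmann [19] asked whether such knowledge is needed. For communicating MDPs they showed that it is not: the optimal bias span cannot be estimated, but the diameter can. Their method relies on seeing the states, so that the learner knows when it has been everywhere. This paper treats the case where it cannot see them.

Formally, a POMDP $M=(T,E)$ has $S\ge2$ states and $A\ge2$ actions. At time $t\ge1$ the agent picks $a_t$, the state moves to $s_t\sim T_{a_t}(s_{t-1},\cdot)$, and the agent observes $o_t=(y_t,r_t)\sim E(s_t,\cdot)$. Here $y_t$ is a reading in a finite set and $r_t\in\{0,1\}$ is the reward. We write $O$ for the number of possible observations and call the marginal of $E$ on readings the *sensor*.

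The learner knows $S,A,O$ and a compact set of admissible sensors. The class $\mathcal M$ contains all models with an admissible sensor, whatever their transitions and rewards. Admitting only the identity sensor gives MDPs. Admitting all sensors gives entirely unknown POMDPs. The true model is *communicating*, meaning that $\bar T=\frac1A\sum_aT_a$ is irreducible.

Policies may be randomized and history-dependent. The gain $g_\pi(s)$ is the limit superior of the expected average reward from $s$, and $g^\star=\sup_{\pi,s}g_\pi(s)$. A *block policy* runs an $L$-step policy over and over, erasing its memory between blocks. It plays the role of a stationary policy: an unrestricted policy could simply go on learning.

An algorithm follows one trajectory until a stopping time $\tau$, then returns a block policy $\hat\pi$ and a number $\hat g$. For $\varepsilon,\delta\in(0,1)$, it is *$(\varepsilon,\delta)$-PAC* if, for every communicating $M\in\mathcal M$ and every initial state, the probability that it stops and violates
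$$\forall s,\qquad \hat g\le g_{\hat\pi}(s)\le g^\star\le\hat g+\varepsilon \tag{1}$$
is at most $\delta$.

**Contributions.** Section 3 defines the refutation time $R$ and proves that it bounds the sample complexity from below on each instance. Section 4 gives an algorithm whose sample complexity is polynomial in $R/\varepsilon$ on every communicating POMDP of a given size. Section 5 shows that this algorithm is polynomial in all parameters, with rate $1/\varepsilon^2$, when the admissible sensors are observable. The same holds for an entirely unknown POMDP that happens to have full rank. Thus $R$ determines the cost of identification without prior knowledge, instance by instance and up to a polynomial. The results concern samples, and the algorithm is not computationally efficient.

## 2 Related work

We first fix the complexity measures. The *diameter* $D$ is the least integer $d\ge1$ such that, for each state $z$, some policy visits $z$ at one of the times $1,\dots,d$ with probability at least $1/2$, from every initial state. In an MDP this is the usual diameter up to a constant factor.

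The agent may not notice its visit to $z$. For $d\ge D$, a *$d$-leg towards $z$* therefore draws $t$ uniformly in $\{1,\dots,d\}$ and follows such a policy for $t$ steps. It ends in $z$ with probability at least $1/(2d)$.

A matrix $E$ is *$\alpha$-observable* if $\|xE\|_1\ge\alpha\|x\|_1$ for all row vectors $x$ (see [5, 6]). A model is $\alpha$-observable if its matrix $E$ is, which holds whenever its sensor is. It is *$\alpha$-nondegenerate* if moreover $\max_a\|xT_aE\|_1\ge\alpha\|x\|_1$ for all $x$. This is a rank condition of the kind used by spectral methods [7].

**Table 1.** Guarantees from a single trajectory, omitting logarithms.

| Reference | Setting | Guarantee |
|---|---|---|
| [19] | communicating MDP | PAC, $SAD^2/\varepsilon^2+S^2AD^3$ |
| [21] | communicating MDP | PAC, $SAD/\varepsilon^2+S^2AD$ |
| [4] | connected POMDP | asymptotic optimality |
| [23] | POMDP, full rank, positive transitions | regret $n^{2/3}$ in $n$ steps |
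| [18] | POMDP, known sensor, positive transitions | regret $\sqrt n$ in $n$ steps |
| Theorem 3 | communicating POMDP | PAC, $(AOR/\varepsilon)^{\mathcal O(S)}$ |
| Theorem 4 | the same, observable class | PAC, $\mathrm{poly}(S,A,O,R,1/\alpha)/\varepsilon^2$ |
| Theorem 1 | every instance | lower bound $\Omega(R)$ |

For MDPs with a generative model, Zurek and Chen [24] obtained the optimal span-based rate without prior knowledge. Wang [21] removed the extra factor $D$ from the online bound of [19]. Lee, Ryu and Aggarwal [13] gave a model-free method that needs no prior knowledge. Fully empirical confidence intervals are also known for observed Markov chains [8, 22].

For POMDPs without resets, Even-Dar, Kakade and Mansour [4] attain the optimal gain in the limit. The finite-time results we know of compete with memoryless policies [2], assume a consistent estimator [9], or require all transition probabilities to be positive [11, 18, 23]. The polynomial bounds of [10, 14] are episodic. To our knowledge, none of these works can certify (1) under communication alone.

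Several ideas below are borrowed. That a known number of states can replace a reset goes back to Moore [15], for deterministic machines. Our stopping rule is a multi-step form of the Value Iteration rule of [19], which rests on classical bounds [17, Theorem 8.5.5]. The other tools are credited where they appear.

## 3 On the hardness of stopping

For two models with initial distributions, let $d_n\big((M,\nu),(M',\nu')\big)$ be the maximum over policies of the total variation distance between the two laws of $(a_1,o_1,\dots,a_n,o_n)$.

**Definition 1.** A pair $(M',\nu')$ with $M'\in\mathcal M$ is *deficient* if some state $z$ satisfies $\nu'(z)=0$ and $T'_a(s,z)=0$ for all $s,a$. The *refutation time* of $M$ is
$$R=\inf\Big\{n:\ d_n\big((M,\nu),(M',\nu')\big)>\tfrac12\ \text{ for all $\nu$ and all deficient }(M',\nu')\Big\}.$$

The definition lets the experimenter know both hypotheses and tailor a policy to them. It involves neither $\varepsilon$ nor optimal policies. Its use is that reachability passes from $M$ to every model that resembles $M$.

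**Lemma 1.** Let $R<\infty$, $M'\in\mathcal M$ and $d_R((M,\nu),(M',\nu'))\le1/4$. For each state $z$ there are a policy and a time $t\le R$ such that $s_t=z$ with probability at least $1/(4(R+1))$ under $(M',\nu')$.

**Proposition 1.** Let $M\in\mathcal M$ be communicating, and let $\mu$ be the stationary distribution of $\bar T$.

1. Always $D\le R+1$. In the class of MDPs, $R\le2D$.
2. If the sensor is known and $\alpha$-observable, then $R\le65D^3/\alpha^2$.
3. $R=\infty$ if and only if some deficient pair has the same observable laws as $(M,\mu)$ under all policies.

In general $D$ does not control $R$. Take two states, uniform transitions and the identity sensor, so that $D=1$. A single state emitting the average row of $E$ has the same observable laws. Hence $R=\infty$ if the sensor is unknown. This remains true if the admissible sensors are the $1/3$-observable ones, since these include the sensor with rows $(1/2,1/2)$ and $(1,0)$.

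**Theorem 1.** Let $\varepsilon<1/9$. Any $(\varepsilon,\delta)$-PAC algorithm stops with probability at most $4\delta$ on every deficient pair. Consequently, every communicating $M\in\mathcal M$ has an initial state from which
$$\mathbb P(\tau\ge R)\ge\tfrac12-4\delta .$$
This holds even if the algorithm only has to return an $\varepsilon$-optimal block policy.

**Sketch of proof.** The unused state of a deficient pair can be made into a trap that is entered at a vanishing rate. The best action there either prolongs a rewarding stay or shortens an unrewarding one. No block policy suits all four versions of the trap. Rarely entered states also drive the online lower bounds of [3, 19]. Appendix A contains the proofs for this section. ∎

A short refuting experiment can be hard to find. A combination lock, as in [12, 19], shows this.

**Theorem 2.** Let $S\ge3$ and $\varepsilon<1/9$, with a single possible reading. For any $(\varepsilon,\delta)$-PAC algorithm, there are a communicating POMDP with $R\le2S^5$ and an initial state from which $\mathbb P(\tau>A^{S-2}/2)\ge\frac12-4\delta$.

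## 4 An algorithm without prior knowledge

**Probes and batches.** A *probe of length $m$* records the latest observation, plays $m$ uniformly random actions, and records them with the resulting observations. Let $Q_m(M,v)$ be the law of this record when its first observation is emitted by a state drawn from $v$.

A *move* is a policy run for a positive duration that is drawn in advance. A *batch* is specified by a move and three integers $k,m,n$, and consists of $n$ consecutive episodes. Each episode draws a label $l$ uniformly in $\{1,\dots,k\}$, makes $l$ independent moves, and ends with a probe of length $m$.

Let $\hat Q_l(u)$ be $k/n$ times the number of episodes with label $l$ and record $u$. The algorithm works in epochs. In epoch $i$, a model $M'$ *fits* the batch if for every $l$ some distribution $v'$ satisfies
$$\|\hat Q_l-Q_m(M',v')\|_\infty\le\beta:=k\sqrt{\frac{\log\big(4\cdot8^i\,kO(AO)^m/\delta\big)}{2n}} .$$

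**The stopping rule.** Let $V^\pi_{L,M}(s)$ be the expected reward of $\pi$ over $L$ steps from $s$, and let $U_{L,M}=\max_{\pi,s}V^\pi_{L,M}(s)$. Cutting time into blocks shows that, for the block policy that repeats $\pi$,
$$\frac1L\min_{s'}V^\pi_{L,M}(s')\le g_\pi(s)\le g^\star\le\frac1LU_{L,M}. \tag{2}$$
Given a nonempty set $\mathcal C$ of models, the algorithm looks for $L$ and $\pi$ such that
$$\sup_{M'\in\mathcal C}U_{L,M'}-\inf_{M'\in\mathcal C}\min_sV^\pi_{L,M'}(s)\le\varepsilon L. \tag{3}$$

**The sampling rule.** Call a model *$K$-regular* if it is $1/K$-observable and has diameter at most $K$. Its *touring move* draws a target uniformly and makes one of the model's $K$-legs towards it. The algorithm tries all dyadic guesses $K$. A wrong guess only wastes samples, because $\mathcal C$ is never restricted to regular models.

> **Algorithm 1.** Input: $\varepsilon,\delta$. In epoch $i=1,2,\dots$, run the following experiments, skipping those with $n=0$.
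>
> 1. *Uniform experiment.* Run one batch whose move is a single fixed action, with $k=1$, $m=2S$ and $n=\lfloor2^i/(2S+1)\rfloor$.
> 2. *Touring experiments.* For each power of two $K$ with $\max(S,A,O)\le K\le2^i$, run $J=4iK$ batches with $k=7K^2$, $m=2$ and $n=\lfloor2^i/(2JkK^2)\rfloor$. Batch $j$ uses the touring move of a $K$-regular model $\hat M_j\in\mathcal M$ that fits the earlier batches of this experiment. Choose $\hat M_j$ to be $1/K$-nondegenerate if possible. Abandon the experiment if no $K$-regular model fits.
>
> After each completed experiment, let $\mathcal C$ be the set of models of $\mathcal M$ that fit all its batches. If $\mathcal C\neq\emptyset$ and (3) holds for some $L\le2^{i/2}$ and $\pi$, return $\pi$ and $\hat g=\frac1L\inf_{\mathcal C}\min_sV^\pi_{L,M'}(s)$.

**Theorem 3.** Algorithm 1 is $(\varepsilon,\delta)$-PAC. There is an absolute constant $c$ such that, for every communicating $M\in\mathcal M$ and every initial state,
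$$\tau\le\Big(\frac{AOR}{\varepsilon}\Big)^{cS}\log\frac2\delta$$
both in expectation and with probability at least $1-\delta$.

Two lemmas support the proof. The first bounds the horizon needed in (2). Write $W_{L,M}=\max_\pi\min_sV^\pi_{L,M}(s)$.

**Lemma 2.** In a communicating POMDP, $U_{L,M}-W_{L,M}\le30D\sqrt L$ for all $L\ge1$.

The second is a robust form of the classical fact that short words decide the equivalence of probabilistic automata [16, 20].

**Lemma 3.** Suppose that, for every action sequence of length at most $2S$, the pairs $(M,\nu)$ and $(M',\nu')$ give each observation sequence the same probability up to $\eta$. Then, for all $n$ and all $\lambda\in(0,1]$,
$$d_n\big((M,\nu),(M',\nu')\big)\le2On\lambda+2\eta(3/\lambda)^{2S}.$$

**Sketch of proof of Theorem 3.** By Lemma 3, every model that fits a large uniform batch resembles $M$ from *one* initial distribution. Condition (3) concerns *all* its states. Lemma 1 bridges the gap: an event that is very unlikely from every state of $M$ must be unlikely from every state of the other model. We apply this to large deviations of the total reward. The details are in Appendix B. ∎

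## 5 Polynomial sample complexity for observable models

**Theorem 4.** Let $M\in\mathcal M$ be communicating, and assume one of the following.

1. Every admissible sensor is $\alpha$-observable. Set $K_0=\max(S,A,O,1/\alpha,R+1)$.
2. $M$ is $\alpha$-nondegenerate, and $\mathcal M$ is arbitrary. Set $K_0=\max(S,A,O,1/\alpha,D)$.

Then, for an absolute constant $c$, Algorithm 1 satisfies
$$\tau=\widetilde{\mathcal O}\Big(\frac{K_0^{\,c}}{\varepsilon^2}\log\frac2\delta\Big)$$
in expectation and with probability at least $1-\delta$. Here $\widetilde{\mathcal O}$ hides factors polylogarithmic in $1/\varepsilon$ and in $\log(2/\delta)$.

In the second case the learner is not told that $M$ is nondegenerate, or even observable. The data certify it. The rate $\varepsilon^{-2}\log(1/\delta)$ cannot be improved: when all states share one Bernoulli reward, $\hat g$ estimates its mean.

**Sketch of proof.** A batch either reveals a new direction among the predictions of the next observation, or is predicted correctly by the model $\hat M_j$ that designed it. The first alternative occurs only logarithmically often per dimension. In the second, repeated touring moves act as an approximate reset, like the homing strategies of [4], and the batch covers every state of $\hat M_j$. This model then serves as a reference for all of $\mathcal C$. Filter stability reduces the comparison to windows of logarithmic length, which gives the rate $1/\varepsilon^2$. See Appendix C. ∎

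**Remark (the value of prior knowledge).** The proofs use $R$ only through Lemma 1 and the inequality $D\le R+1$. Suppose a bound $\bar D\ge D$ is known, and restrict $\mathcal C$ to models of diameter at most $\bar D$. Both facts then hold with $\bar D$ in place of $R$, and so do Theorems 3 and 4. In contrast with MDPs, a bound on the diameter can thus turn an impossible task into an easy one.

## 6 Conclusion and perspective

Without prior knowledge, a learner can stop only after ruling out that some state has escaped it. Up to a polynomial, the time this takes is also sufficient. It is of the order of the diameter when states are observed, which explains the role of $D$ in online identification for MDPs.

Our upper and lower bounds match only polynomially, and we have not optimized the exponents. The exact dependence on $R$ for observable models is left open, as is a computationally efficient version of the stopping rule.

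## A Complements for Section 3

### A.1 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Redirect to another state every transition of $M'$ into $z$, together with the mass $\nu'(z)$. The resulting pair is deficient, and it can be coupled with $(M',\nu')$ until the first visit to $z$. The triangle inequality gives
$$\max_\pi\mathbb P^\pi_{M',\nu'}(\exists t\in\{0,\dots,R\}:s_t=z)>\tfrac12-d_R\big((M,\nu),(M',\nu')\big). \tag{4}$$
One of the $R+1$ times carries the claimed probability. ∎

*Item 1.* Apply (4) with $(M',\nu')=(M,\nu)$ for every $\nu$. By the minimax theorem, one randomized policy visits $z$ with probability at least $1/2$ from all states. Playing an arbitrary action first gives $D\le R+1$. In an MDP, the state missing from a deficient pair can be seen within $2D$ steps with probability at least $3/4$.

*Item 2.* Let $z$ be the missing state. By the Hahn–Banach theorem, some function $\varphi$ of the reading satisfies $|\varphi|\le1/\alpha$ and $\mathbb E[\varphi\mid s]=\mathbf 1\{s=z\}$. Make $b$ successive $D$-legs towards $z$ and sum the values of $\varphi$ at their ends. Each term has conditional mean at least $1/(2D)$ in $M$, and zero in the deficient pair. By Chebyshev's inequality, the test with threshold $b/(4D)$ has both error probabilities at most $16D^2/(b\alpha^2)$. Take $b=\lfloor64D^2/\alpha^2\rfloor+1$.

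*Item 3.* Sufficiency is immediate. Suppose $R=\infty$. The sets of triples $(\nu,M',\nu')$ with $(M',\nu')$ deficient and $d_n\le1/2$ are compact, nonempty and nested. Hence one triple lies in all of them.

Play uniformly random actions. Under $(M,\nu)$, the frequency of every action-observation word converges almost surely to its probability under $(M,\mu)$. This event therefore has probability at least $1/2$ under $(M',\nu')$. There, the limiting frequencies are the probabilities under $(M',\mu')$, where $\mu'$ is stationary on the recurrent class that the chain enters. So some such pair $(M',\mu')$, which is deficient, agrees with $(M,\mu)$ on all words. ∎

### A.2 Proof of Theorem 1

Fix $n$ and a deficient pair $(M',\nu')$ with missing state $z$. Call the other states *old*. The probability $\mathbb P_{M',\nu'}(\tau\le n)$ is continuous in $M'$. We may therefore assume that all transitions between old states are positive, and that each old state gives reward 1 with positive probability.

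For $\rho\in\{0,1\}$, an action $j\in\{1,2\}$ and small $\eta>0$, define a communicating model $M_{\rho,j,\eta}\in\mathcal M$ as follows.

- An old state jumps to $z$ with probability $\eta$, and otherwise behaves as in $M'$.
- State $z$ always gives reward $\rho$.
- Under action $a$, state $z$ is left for a uniform old state with probability $\eta\,e(a)$. Here $e(a)=\mathbf 1\{a=j\}$ if $\rho=0$, and $e(a)=\mathbf 1\{a\ne j\}$ if $\rho=1$.

For a block policy $\sigma$ of length $L$, let $\gamma(\sigma)$ be its gain in $M'$. Let $e(\sigma)$ be the expected average of $e(a_t)$ over a block whose observations all come from $z$. We claim that its gain in $M_{\rho,j,\eta}$ tends to
$$\frac{e(\sigma)\gamma(\sigma)+\rho}{1+e(\sigma)}\qquad\text{as }\eta\to0. \tag{5}$$
At block boundaries, the state is a Markov chain with one recurrent class. It enters $z$ with probability $L\eta+o(\eta)$ and leaves it with probability $L\eta\,e(\sigma)+o(\eta)$. So the stationary mass of $z$ tends to $1/(1+e(\sigma))$. Any limit of the stationary laws is stationary for $\eta=0$. On the old states it is thus proportional to the unique stationary law in $M'$. This proves (5).

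Fix a block policy $\pi$ and let $\gamma=\gamma(\pi)$.

*Case $\rho=1$.* Some $j$ has $e(\pi)\ge1/2$, so (5) is at most $(2+\gamma)/3$. Always playing $j$ has gain 1. The loss is at least $(1-\gamma)/3$.

*Case $\rho=0$.* Some $j$ has $e(\pi)\le1/2$, so (5) is at most $\gamma/3$. Let one block of $\sigma_m$ consist of $m^2$ blocks of $\pi$, except that it switches to action $j$ if the first $m$ of them bring no reward. As $m\to\infty$, we have $\gamma(\sigma_m)\to\gamma$ and $e(\sigma_m)\to1$, so (5) tends to $\gamma/2$. The loss is at least $\gamma/6$.

Now $\max\{(1-\gamma)/3,\gamma/6\}\ge1/9>\varepsilon$. So for every block policy there is a pair $(\rho,j)$ for which it fails at all small $\eta$. Also, $M'$ and $M_{\rho,j,\eta}$ can be coupled for $n$ steps except with probability $n\eta$. Fatou's lemma gives
$$\mathbb P_{M',\nu'}(\tau\le n)\le\sum_{\rho,j}\liminf_{\eta\to0}\mathbb P_{M',\nu'}\big(\tau\le n,\ \hat\pi\text{ fails in }M_{\rho,j,\eta}\big)\le4\delta .$$

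For each $n<R$, some $(M,\nu)$ is within $d_n$-distance $1/2$ of a deficient pair. Hence some initial state has $\mathbb P(\tau>n)\ge\frac12-4\delta$. Take $n=R-1$, or let $n\to\infty$ if $R=\infty$. ∎

### A.3 Proof of Theorem 2

Let $w$ be one of the $A^{S-2}$ action words of length $S-1$ with $w_{S-1}=2$. In $M_w$, action $w_s$ leads from $s<S$ to $s+1$, and action 1 keeps state $S$ in place. Every other action leads to state 1. The reward is 1 in state $S$ and 0 elsewhere.

From state 1, no reward appears until $w$ has been played. Compare with a deficient pair that never gives a reward. At most $n$ words are played in $n$ steps. By Theorem 1, some $w$ therefore satisfies $\mathbb P_{M_w}(\tau\le n)\le4\delta+n/A^{S-2}$. Take $n=\lfloor A^{S-2}/2\rfloor$.

It remains to bound $R$. Knowing $w$, one can try each hypothesis on the initial state in turn, stopping at the first reward. This reaches $S$ within $S^2$ steps, and then any chosen state $s$ within $S$ more.

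For $s'<S$, test $s'$ plays $w_{s'},\dots,w_{S-1}$ and accepts if its first reward comes at its last step. Test $S$ plays action 1 and accepts if it is rewarded. In $M_w$, the trial "go to $s$, then run test $s'$" accepts exactly when $s=s'$.

In a deficient pair, the matrix of acceptance probabilities factors through $S-1$ states, whatever the past. It is singular, so one of its entries differs from the identity matrix by at least $1/S$. A uniformly drawn trial thus contradicts $M_w$ with probability at least $S^{-3}$. After $S^3$ trials this probability exceeds $1/2$. Hence $R\le S^3(S^2+2S)\le2S^5$. ∎

## B Complements for Section 4

### B.1 Proof of Lemma 2

Drop the index $M$. Let $y=\lceil4D\sqrt L\rceil$ and $g=(W_L+y+D+2)/L$. If $g>1$, the claim follows from $U_L\le L$. Otherwise $X_t=\sum_{u\le t}(r_u-g)$ has increments in $[-1,1]$. Call a time $t$ *good* if $X-X_t$ reaches at least $y$, by time $L$, before it drops to $-1$ or below.

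**Step 1: from any state and under any policy, time 0 is good with probability at most $6D^2/y$.** Suppose this fails for a state $z$ and a policy $\sigma$. Define a cycle as follows. Make a $D$-leg towards $z$. Then run $\sigma$ until $X$ has risen by $y$, or fallen by 1, or $L$ steps have passed. Rewards are observed, so this is a valid policy. From any state, the expected increment of $X$ over a cycle is at least
$$-D-2+y\cdot\frac1{2D}\cdot\frac{6D^2}y\ge0 .$$
Repeat cycles, and let $N$ be the first cycle end at or after time $L$. Optional stopping gives $\mathbb EX_N\ge0$, and by construction $X_N-X_L\le y+D+1$. The $L$-step value of this policy is then at least $Lg-(y+D+1)=W_L+1$ from every state. This is a contradiction.

**Step 2: a large rise contains many good times.** Suppose $X$ first reaches at least $2y$ at a time $t^*\le L$. For $x=1,\dots,y$, let $t_x$ be the last time before $t^*$ with $X_{t_x}\le x$. Then $X_{t_x}\in(x-1,x]$, so these times are distinct. They are all good. Step 1 applies at each time, conditionally on the past and the hidden state. Therefore
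$$\mathbb P\Big(\max_{t\le L}X_t\ge2y\Big)\le\frac Ly\cdot\frac{6D^2}y\le\frac12$$
for all states and policies.

**Step 3.** Restarting after each rise gives $\mathbb P(\max_{t\le L}X_t\ge x(2y+1))\le2^{-x}$ for integers $x\ge0$. Thus $\mathbb EX_L\le4y+2$, and
$$U_L\le W_L+5y+D+4\le W_L+30D\sqrt L.\qquad∎$$

### B.2 Proof of Lemma 3

Norms and distances are in $\ell_1$. Let $\Delta_o=\mathrm{diag}(E(\cdot,o))$. Let $B_{a,o}$ be block diagonal with blocks $T_a\Delta_o$ and $T'_a\Delta'_o$. Then $\sum_o\|xB_{a,o}\|\le\|x\|$. For a word $u$, let $x_u\in\mathbb R^{2S}$ be $(\nu,\nu')$ multiplied by the corresponding matrices. With $\phi=(\mathbf 1,-\mathbf 1)^\top$, the two probabilities of $u$ differ by $x_u\phi$.

Start from $\mathcal V_1=\mathrm{span}(x_\emptyset)$. If some unit vector $x\in\mathcal V_j$ and some $(a,o)$ satisfy $\mathrm{dist}(xB_{a,o},\mathcal V_j)>\lambda$, add $xB_{a,o}$ to obtain $\mathcal V_{j+1}$. A unit vector $v+\theta xB_{a,o}$ of $\mathcal V_{j+1}$, with $v\in\mathcal V_j$, has $|\theta|\le1/\lambda$ and $\|v\|\le1+1/\lambda$. By induction, each unit vector of $\mathcal V_j$ is a combination of the $x_u$ with $|u|<j$, with coefficients of total absolute value at most $(3/\lambda)^{j-1}$.

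The construction ends with a space $\mathcal V$ of dimension at most $2S$. For $x\in\mathcal V$,
$$|x\phi|\le\eta(3/\lambda)^{2S}\|x\|,\qquad\mathrm{dist}(xB_{a,o},\mathcal V)\le\lambda\|x\| .$$

It suffices to treat a deterministic policy. Let $e_t=\sum_u\mathrm{dist}(x_u,\mathcal V)$, summed over its histories of length $t$. We have $e_0=0$ and $\sum_u\|x_u\|=2$. A nearest point of $\mathcal V$ to $x_u$ has norm at most $2\|x_u\|$. Splitting $x_u$ into this point and a remainder gives $e_{t+1}\le e_t+4O\lambda$. The same splitting gives $\sum_{|u|=n}|x_u\phi|\le e_n+4\eta(3/\lambda)^{2S}$. Divide by two. ∎

### B.3 Proof of Theorem 3

**Correctness.** In a batch, let $v_0$ be the empirical distribution of the hidden states at which episodes start. Let $P$ be the state transition matrix of the move in $M$, and set $v_l=v_0P^l$. Each entry of $\hat Q_l-Q_m(M,v_l)$ is an average of $n$ martingale differences of range $k$.

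Call the batch *accurate* if all these entries are at most $\beta$ in absolute value. By the Azuma–Hoeffding inequality, it is inaccurate with probability at most $\delta/(2\cdot8^i)$. Epoch $i$ has at most $2^{i+1}$ steps, hence at most that many batches. It therefore contains an inaccurate batch with probability at most $\delta4^{-i}$. When all batches are accurate, $M\in\mathcal C$, and (2) and (3) imply (1).

**Reduction to one epoch.** Suppose that each epoch $i\ge i_0$ stops the algorithm whenever its batches are accurate. Then
$$\mathbb P(\tau\le2^{i_0+2})\ge1-\delta,\qquad\mathbb E\tau\le2^{i_0+2}+\sum_{i\ge i_0}2^{i+2}4^{-i}\le2^{i_0+3}. \tag{6}$$

**Concentration in $M$.** Assume $R<\infty$, and set
$$L_0=\lceil(60D/\varepsilon)^2\rceil,\quad p=\frac1{8R},\quad\xi=\frac{p\varepsilon}{16},\quad b=\Big\lceil\frac{32}{\varepsilon^2}\log\frac1\xi\Big\rceil,\quad L=bL_0 .$$
Write $U=U_{L_0,M}$ and $W=W_{L_0,M}$. Lemma 2 gives $b(U-W)\le\varepsilon L/2$. Let $\pi$ repeat, $b$ times, a policy that attains $W$. By the Azuma–Hoeffding inequality, each of the following events has probability at most $\xi$ from every state of $M$:

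- under any given policy, the $L$-step reward exceeds $bU+\varepsilon L/8$;
- under $\pi$, the $L$-step reward is below $bW-\varepsilon L/8$.

**Transfer to $\mathcal C$.** Suppose the uniform batch is accurate. Each $M'\in\mathcal C$ has a distribution $v'$ such that $(M,v_1)$ and $(M',v')$ satisfy the hypothesis of Lemma 3 with $\eta=2\beta O(AO)^{2S}$. Take $\lambda=\xi/(4O(R+L))$. Since $D\le R+1$, we obtain $d_{R+L}\le\xi$ as soon as $\beta\le(AOR/\varepsilon)^{-c_1S}$, for an absolute constant $c_1$.

Let $z$ be any state of $M'$. By Lemma 1, a prefix of at most $R$ steps ends in $z$ with probability at least $p$. Follow it by the policy of one of the two events, started with an empty memory. The event has probability at most $\xi$ in $M$, hence at most $2\xi$ in $M'$. From $z$, its probability is therefore at most $2\xi/p=\varepsilon/8$. It follows that
$$U_{L,M'}\le bU+\varepsilon L/4,\qquad\min_zV^\pi_{L,M'}(z)\ge bW-\varepsilon L/4 ,$$
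which gives (3).

The condition on $\beta$ and the condition $L\le2^{i/2}$ hold for all $i\ge i_0$, where $2^{i_0}\le(AOR/\varepsilon)^{c_2S}\log(2/\delta)$. Conclude with (6). ∎

## C Complements for Section 5

Throughout, $K\ge\max(S,A,O)$. We write $x\lesssim y$ when $x\le K^cy$ for an absolute constant $c$. All matrices have dimensions at most $K^2$, so the choice among the usual norms is immaterial in such bounds.

### C.1 Filter stability and the span of the value

Let $b^\nu_\ell$ be the posterior law of $s_\ell$ computed from the prior $\nu$. Exponential stability under observability, and the use of a square-root potential to prove it, are due to Golowich, Moitra and Rohatgi [6]. We include a short proof of the form we need.

**Lemma 4.** If the model is $\alpha$-observable and $\nu\le C\nu'$, then under any policy
$$\mathbb E_\nu\|b^\nu_\ell-b^{\nu'}_\ell\|_1\le\sqrt C\,(1-\alpha^2/32)^\ell .$$

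*Proof.* Work under the prior $\nu'$. Let $f_t(s)$ be the conditional mean of $\nu(s_0)/\nu'(s_0)$ given the history and $s_t=s$. Let $\sigma_t$ be the standard deviation of $f_t$ under $b=b_t^{\nu'}$. By Bayes' rule, the left-hand side at time $t$ equals $\mathbb E_{\nu'}\,b(|f_t-b(f_t)|)$, which is at most $\mathbb E_{\nu'}\sigma_t$. Also $\sigma_0\le\sqrt C$.

A transition replaces $f$ by a conditional expectation, so it does not increase the standard deviation. An observation keeps $f$ and replaces $b$ by a posterior $b_o$. For any function $\varphi$, observability gives $\mathbb E|b_o(\varphi)|\ge\alpha\,b(|\varphi|)$.

Normalize so that $b(f)=0$ and $b(f^2)=1$. Since $|f|+|f^2-1|\ge1$, one of two cases holds.

- If $b(|f|)\ge1/2$, the expected posterior variance is at most $1-\alpha^2/4$.
- If $b(|f^2-1|)\ge1/2$, put $u=b_o(f^2)$, which has mean 1. By Cauchy–Schwarz, $\alpha/2\le\mathbb E|u-1|\le2(2-2\mathbb E\sqrt u)^{1/2}$. Hence $\mathbb E\sqrt u\le1-\alpha^2/32$.

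In both cases the expected posterior standard deviation is at most $1-\alpha^2/32$. ∎

Let $V_t(\nu)$ be the optimal $t$-step value from $\nu$. It is convex and $t$-Lipschitz in $\ell_1$, and $V_t\le V_{t+m}\le V_t+m$.

**Lemma 5.** In a $K$-regular model, $\max V_t-\min V_t\lesssim\log(2t)$ for all $t\ge1$.

*Proof.* Let $\bar V=V_t-\min V_t$. Its maximum is attained at a point mass, say at $z$. Start from a minimizer, and let $\nu$ be the law of the state after a $K$-leg towards $z$. Then $\nu(z)\ge1/(2K)$ and $\bar V(\nu)\le K$.

Choose $\ell\lesssim\log(2t)$ so that the bound of Lemma 4 with $C=2K$ is at most $1/t$. Run for $\ell$ steps the policy that is optimal from $z$ for horizon $t+\ell$. Dynamic programming gives $\mathbb E_z\bar V(b^z_\ell)\ge\max\bar V-\ell$ and $\mathbb E_\nu\bar V(b^\nu_\ell)\le\bar V(\nu)+\ell$. Since $\bar V\ge0$,
$$K+\ell\ge\mathbb E_\nu\bar V(b^\nu_\ell)\ge\frac1{2K}\mathbb E_z\bar V(b^\nu_\ell)\ge\frac{\max\bar V-\ell-1}{2K}.\qquad∎$$

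### C.2 Comparing two observable models

This subsection uses observable operators, in the manner of [7, 10]. An $\alpha$-observable $E$ has a right inverse $E^+$ with $E^+\mathbf 1=\mathbf 1$ and rows of $\ell_1$-norm at most $2S/\alpha$. Indeed, the Hahn–Banach theorem gives a right inverse with entries bounded by $1/\alpha$. It remains to replace its first column by $\mathbf 1$ minus the sum of the others.

Let $M$ and $M'$ be observable with constants $\gtrsim1$. Put $\Lambda=EE'^+$, so that $\Lambda\mathbf 1=\mathbf 1$. Define
$$\Gamma_{o,b}=\Delta_oT_bE-\Lambda\Delta'_oT'_bE',\qquad F_a(v)=E^\top\mathrm{diag}(v)T_aE,$$
$$\mathrm{err}(v)=\sum_sv(s)\sum_{a,o,b}\|T_a(s,\cdot)\Gamma_{o,b}\|_1 .$$
The matrix $F_a(v)$ is the joint law of the first two observations of a probe, given its first action. Note that
$$\Delta_oT_b\Lambda-\Lambda\Delta'_oT'_b=\Gamma_{o,b}E'^+. \tag{7}$$

**Lemma 6.**

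1. $\mathrm{err}(v)\lesssim\max_{a,o,b}\|F_a(v)E^+\Gamma_{o,b}\|\lesssim\mathrm{err}(v)$.
2. If $\|Q_2(M,v)-Q_2(M',v')\|_\infty\le\eta$, then $\mathrm{err}(v)\lesssim\eta$ and $\|vT_a\Lambda-v'T'_a\|_1\lesssim\eta$ for all $a$.
3. Fix an initial law and a deterministic policy. For its histories $u=(a_1,o_1,\dots,a_t)$, let $x_u(s)=\mathbb P_M(u,s_t=s)$. Let $x'_u$ be any vectors with $x'_{uob}=x'_u\Delta'_oT'_b$, and put $e_t=\sum_u\|x_u\Lambda-x'_u\|_1$. Then $e_{t+1}-e_t\lesssim\mathrm{err}(\text{law of }s_{t-1})$.
4. Under the hypothesis of item 2, if $\min_sv(s)\gtrsim1$, then $d_n((M,v),(M',v'))\lesssim n\eta$ for all $n\ge1$.

*Proof.* Let $G_a=E^\top\mathrm{diag}(v)T_a$, and define $G'_a$ likewise. Item 1 follows from $F_a(v)E^+=G_a$ and $(E^+)^\top G_a=\mathrm{diag}(v)T_a$.

For item 2, write $\approx$ for equality up to an error $\lesssim\eta$. The probe laws give $G_aE\approx G'_aE'$ and $G_a\Delta_oT_bE\approx G'_a\Delta'_oT'_bE'$. Multiplying the first relation by $E'^+$ gives $G_a\Lambda\approx G'_a$. Substituting this in the second gives $G_a\Gamma_{o,b}\approx0$. Summing the rows of $G_a\Lambda\approx G'_a$ gives the other claim.

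For item 3, (7) yields
$$x_{uob}\Lambda-x'_{uob}=x_u\Gamma_{o,b}E'^++(x_u\Lambda-x'_u)\Delta'_oT'_b .$$
Summed over $u$ and $o$, the second terms have total norm at most $e_t$. To bound the first terms, use $x_u=\sum_s\mathbb P_M(u,s_{t-1}=s)\,T_{a_t}(s,\cdot)$.

For item 4, the lower bound on $v$ gives $\mathrm{err}(\nu)\lesssim\eta$ for every distribution $\nu$. Start from $x'_a=v'T'_a$. Items 2 and 3 give $e_{n+1}\lesssim n\eta$. The two probabilities of a history $u$ are $x_u\Lambda\mathbf 1$ and $x'_u\mathbf 1$, which proves the claim. ∎

### C.3 Exploration without resets

**Lemma 7.** Let $M$ be $K$-regular, and suppose that the batches of the touring experiment with guess $K$ are accurate. Let $\eta=\sqrt J\beta$, and assume $\eta\le K^{-c}$ for a large enough absolute $c$. Then there are an index $j$ and a distribution $\hat v\ge1/(4K^2)$ such that every $M'\in\mathcal C$ has a distribution $v'$ with
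$$\|Q_2(\hat M_j,\hat v)-Q_2(M',v')\|_\infty\lesssim\eta .$$

*Proof.* The experiment is completed, because $M$ fits every batch. Let $v_{j,l}$ be the distribution $v_l$ of batch $j$, as in Appendix B.3.

**Some batch is well predicted.** We use a determinant argument, as in [1]. Let $\Sigma_j=\beta^2I+\sum f^\top f$, where $f$ ranges over the rows of the matrices $F_a(v_{j',l})$ with $j'\le j$ and $1\le l\le k$. Since $JkA\le2^i$ and $\beta^2\ge2^{-i}$,
$$\det\Sigma_J/\det\Sigma_0\le(1+4^i)^K<2^J .$$
A row of batch $j$ with $f\Sigma_{j-1}^{-1}f^\top>1$ at least doubles the determinant. So some batch $j$ has no such row. Its rows satisfy $|fy|^2\le y^\top\Sigma_{j-1}y$ for all $y$.

Apply Lemma 6 to the pair $(M,\hat M_j)$, and let $y$ be a column of some $E^+\Gamma_{o,b}$. Then $\|y\|\lesssim1$. Since $\hat M_j$ fits the earlier batches, items 1 and 2 give $|fy|\lesssim\beta$ for their rows. Hence $y^\top\Sigma_{j-1}y\lesssim J\beta^2$. Writing $v_l=v_{j,l}$, item 1 now gives
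$$\mathrm{err}(v_l)\lesssim\eta\qquad(1\le l\le k). \tag{8}$$

**The tour covers the states of $\hat M_j$.** Let $\nu_{l,t}$ be the law of the state after $t$ steps of the touring policy, started from $v_{l-1}$ and averaged over targets. Then $v_l=\frac1K\sum_{t=1}^K\nu_{l,t}$. So (8) extends to all $\nu_{l,t}$ with $l\ge2$ and $0\le t\le K$.

For $l\ge2$, the vector $v_l$ is a mixture of rows $T_a(s,\cdot)$ in which $s$ has law $\frac1K\sum_{t=0}^{K-1}\nu_{l,t}$. Therefore
$$\|v_l\Gamma_{o,b}\|_1\lesssim\eta\qquad(2\le l\le k). \tag{9}$$

Let $\hat T$ and $\hat E$ be the matrices of $\hat M_j$, and let $\hat P$ be the transition matrix of the move in $\hat M_j$. Use Lemma 6.3 from the initial law $v_l$, with $x'_a=v_l\Lambda\hat T_a$. Summing (7) over $o$ and using (9) gives $e_1\lesssim\eta$. Now sum over histories, and average over the target, the duration and the internal randomness of the move. This yields
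$$\|v_{l+1}\Lambda-v_l\Lambda\hat P\|_1\lesssim\eta\qquad(2\le l<k).$$

All entries of $\hat P$ are at least $1/(2KS)$. Thus $\hat P$ contracts zero-sum vectors by a factor $1-1/(2K)$, and its stationary law $\hat\mu$ satisfies $\hat\mu\ge1/(2K^2)$. The vectors $v_l\Lambda$ may have negative entries, but they sum to 1 and have norm at most $2K^2$. As $k=7K^2$,
$$\|v_k\Lambda-\hat\mu\|_1\le(2K^2+1)\Big(1-\frac1{2K}\Big)^{k-2}+K^{c'}\eta\le\frac1{4K^2}.$$
So $\hat v=v_k\Lambda$ is a distribution, and $\hat v\ge1/(4K^2)$.

**Conclusion.** By (8), and then by (7) and (9), up to errors $\lesssim\eta$,
$$v_k\Delta_oT_a\Delta_{o'}T_bE\approx v_k\Delta_oT_a\Lambda\hat\Delta_{o'}\hat T_b\hat E\approx\hat v\hat\Delta_o\hat T_a\hat\Delta_{o'}\hat T_b\hat E .$$
That is, $Q_2(M,v_k)\approx Q_2(\hat M_j,\hat v)$. Every $M'\in\mathcal C$ matches $Q_2(M,v_k)$ within $2\beta$, from some $v'$. ∎

### C.4 One policy for all nearby models

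**Lemma 8.** Let $\hat M$ be $K$-regular, and let $\kappa=K^{-c_0}$ for an absolute constant $c_0\ge1$. There are $\ell\lesssim\log(2/\varepsilon)$, $L\lesssim\varepsilon^{-1}\log(2/\varepsilon)$, $\xi\gtrsim\varepsilon/\log(2/\varepsilon)$ and a policy $\pi$ with the following property. Suppose that each $M'\in\mathcal C$ is $\kappa$-observable and admits distributions $\hat\nu$ and $\nu'\ge\kappa$ with $d_{\ell+1}((\hat M,\hat\nu),(M',\nu'))\le\xi$. Then (3) holds.

*Proof.* Let $V_t$ be the optimal values of $\hat M$. Given $L$, put $H=1+\max_{t\le L}(\max V_t-\min V_t)$. Let $\ell$ be the least integer such that
$$\gamma:=\kappa^{-1/2}(1-\kappa^2/32)^\ell\le\frac{\kappa^2}{24L^2}.$$
By Lemma 5, $\ell+H\lesssim\log(2L)$. We can thus choose $L\lesssim\varepsilon^{-1}\log(2/\varepsilon)$ with $\ell+H\le\varepsilon L/2$. Set $\xi=\kappa\varepsilon/(48H)$.

For a window $h$ of $\ell$ steps, let $b(h)$ be the posterior in $\hat M$ from the uniform prior, or the uniform law if $h$ is impossible. Let $q(o\mid h,a)$ be the prediction made from $b(h)$, and let $b(h,a,o)$ be its Bayes update. Let $h'$ consist of the last $\ell$ steps of $(h,a,o)$. For a law $P$ of $(h,a,o)$, define
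$$\Phi(P)=H\sum_{h,a,o}\big|P(h,a,o)-P(h,a)q(o\mid h,a)\big|+\sum_{h,a,o}P(h,a)\,q(o\mid h,a)\min\big\{H,\ L\|b(h,a,o)-b(h')\|_1\big\}.$$
We bound $\Phi$ in three situations, under an arbitrary policy.

*In $\hat M$, from any initial law.* This law is at most $S\le1/\kappa$ times the uniform law. Lemma 4 bounds the first term by $H\gamma$. The second term is at most $S$ times its value under the uniform prior. Lemma 4, applied after the first step, bounds that value by $L\gamma$. Hence $\Phi\le(H+SL)\gamma$.

*In $M'$, from $\nu'$.* The functional $\Phi$ is $3H$-Lipschitz in $\ell_1$. Hence $\Phi\le(H+SL)\gamma+6H\xi$.

*In $M'$, from any state $s$.* The law of $(h,a)$ is at most $1/\kappa$ times its law from $\nu'$. By Lemma 4, the predictions made from $s$ and from $\nu'$ differ by at most $\gamma$ on average. Using $H\le L$ and $1/\varepsilon\le L$, we get
$$\Phi\le H\gamma+\frac{(H+SL)\gamma+6H\xi}\kappa\le\frac\varepsilon4 . \tag{10}$$

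For $\ell\le t<L$, let $h_t$ be the window that ends at time $t$, and set
$$Z_t=r_{t+1}+V_{L-t-1}(b(h_{t+1}))-V_{L-t}(b(h_t)).$$
Let $\pi$ play arbitrarily for $\ell$ steps. Afterwards it plays an action that is optimal in $\hat M$ for the belief $b(h_t)$ and the horizon $L-t$.

Run any policy in $M'$, and condition on the history and hidden state at time $t-\ell$. In $\mathbb EZ_t$, replace the conditional law of $o_{t+1}$ by $q$. Then replace $b(h_{t+1})$ by the Bayes update of $b(h_t)$. The two changes cost at most the two terms of $\Phi$.

What remains is the expected Bellman advantage of $a_{t+1}$ in $\hat M$. It is nonpositive for every policy and zero for $\pi$. By (10), $\mathbb EZ_t\le\varepsilon/4$ for every policy, and $\mathbb EZ_t\ge-\varepsilon/4$ for $\pi$. Summing over $t$ gives
$$U_{L,M'}\le\ell+\max V_{L-\ell}+\frac{\varepsilon L}4,\qquad\min_sV^\pi_{L,M'}(s)\ge\min V_{L-\ell}-\frac{\varepsilon L}4 .$$
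These bounds do not depend on $M'$, and they differ by at most $\ell+H+\varepsilon L/2\le\varepsilon L$. ∎

### C.5 Proof of Theorem 4

Let $K$ be the least power of two with $K\ge K_0$. In both cases $M$ is $K$-regular. Consider an accurate touring experiment with this guess, in which $\eta=\sqrt J\beta$ satisfies
$$\eta\le\frac{\varepsilon}{K^{c}\log^2(2/\varepsilon)} \tag{11}$$
for a large enough absolute $c$. Take $\hat M=\hat M_j$, $\hat v$ and the distributions $v'$ from Lemma 7. We check the hypothesis of Lemma 8 for each $M'\in\mathcal C$.

**Case 1.** Every $M'\in\mathcal C$ is $1/K$-observable. Lemma 6.4, with $\hat M$ as first model, gives
$$d_n\big((\hat M,\hat v),(M',v')\big)\lesssim n\eta . \tag{12}$$
This holds in particular for the true model, from some distribution $v$. By the triangle inequality, $d_R((M,v),(M',v'))\le1/4$.

Draw $z$ uniformly and run the prefix that Lemma 1 provides for $z$. Let $\nu'$ and $\hat\nu$ be the resulting state laws in $(M',v')$ and $(\hat M,\hat v)$. Then $\nu'\ge1/(4K^2)$. By (11), and (12) with $n=R+\ell+1$, we get $d_{\ell+1}((\hat M,\hat\nu),(M',\nu'))\le\xi$.

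**Case 2.** The true model was always an available choice, so $\hat M$ is $1/K$-nondegenerate. The $S$-th singular value of
$$\hat E^\top\mathrm{diag}(\hat v)\,\big[\hat T_1\hat E\ \cdots\ \hat T_A\hat E\big]$$
is therefore $\gtrsim1$. By Lemma 7 and Weyl's inequality, the same holds for the corresponding product for $(M',v')$. Each of its three factors has norm $\lesssim1$, so each has $S$-th singular value $\gtrsim1$. Hence $M'$ is observable with a constant $\gtrsim1$, and $\min_sv'(s)\gtrsim1$. Now (12) follows from Lemma 6.4 as before, and we take $\hat\nu=\hat v$ and $\nu'=v'$.

In both cases Lemma 8 gives (3). Finally, once $n\ge1$,
$$\eta^2\lesssim i^2\big(i+\log(2/\delta)\big)\,2^{-i}.$$
So $n\ge1$, (11) and $L\le2^{i/2}$ all hold for every $i\ge i_0$, where $2^{i_0}=\widetilde{\mathcal O}\big(K^{c'}\varepsilon^{-2}\log(2/\delta)\big)$. The theorem follows from (6). ∎
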